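# WHEN NEARLY EQUAL CLASS PRIORS ARE STILL WORTH CORRECTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under pure label shift, adjusting the shared Bayes classifier to each domain's class prior saves at most $G_{\rm prior}=I(Y;D)$ in log-loss. We ask how much it can save in the population when label shift is not assumed. Recent work bounds the shared-to-domain gap by $I(Y;D\mid Z)\le G_{\rm prior}+G_{\rm cond}$ and the residual after correction by $J_{\rm PA}\le G_{\rm cond}$. Over unrestricted finite alphabets, we show that these inequalities describe the closure of the joint range of the four quantities. If every class has at least $\rho$ times its pooled frequency in every domain, we find the exact supremum of the gap given bounds on $G_{\rm prior}$ and $J_{\rm PA}$. It yields $\sqrt{I(Y;D\mid Z)}\le\sqrt{G_{\rm prior}}+\sqrt{J_{\rm PA}/\rho}$, with both coefficients optimal. Without this overlap, let $m\le M$ be the numbers of classes and domains, in either order, and let $G_{\rm prior}\le g$ with $3/m\le g\le1/2$. The largest saving is at most $\log(mg)+O(1)$, which is tight for large $M$. For $g\le m^{-1/2}$, it has a threshold at $\log M\asymp\log^2m/\log(mg)$. Below a constant multiple of this scale it is at most $\log\log m+O(1)$. Above an $\epsilon$-dependent multiple it is at least $(1-\epsilon)\log(mg)-O(1)$.

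## 1 INTRODUCTION

A multi-domain learner can share one predictor, adjust its class biases by domain, or fit a separate rule for each domain. Anonymous (2026) compares these choices for a label $Y$, a domain $D$ and a fixed representation $Z$. Sharing loses $I(Y;D\mid Z)$ relative to the domain-aware Bayes rule, and canonical prior correction loses a residual $J_{\rm PA}$. These gaps are the population terms of that paper's sufficiency certificates. They are controlled by $G_{\rm prior}=I(Y;D)$ and $G_{\rm cond}=I(Z;D\mid Y)$:

$$I(Y;D\mid Z)\le G_{\rm prior}+G_{\rm cond},\qquad J_{\rm PA}\le G_{\rm cond}.\tag{1}$$

The term $G_{\rm cond}$ also counts feature variation that is irrelevant to prediction. It is therefore natural to try replacing it by $J_{\rm PA}$ in the first inequality. This would say that prior correction is worth no more than the variation among the priors, which a federation can read from its label histograms. We ask how close to true this is.

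A small example shows the difficulty. Let $(Y,D)$ be a uniform pair of distinct elements of $\{1,\dots,m\}$, and let $Z$ be the unordered pair. Each domain lacks only one class, so $G_{\rm prior}\approx1/m$. The shared predictor hesitates between two classes and loses $\log 2$. Prior correction removes the wrong candidate and loses nothing. The representation has concentrated its uncertainty exactly where the priors differ.

We quantify this effect. Our contributions are:

1. **The inequalities are complete.** Without restrictions on overlap or alphabet size, every nonnegative vector allowed by (1) is a limit of achievable vectors (Proposition 2).
2. **An exact improvement under overlap.** When $p(y\mid d)\ge\rho\,p(y)$, we give the best possible bound on the shared gap in terms of $\rho$ and upper bounds on $G_{\rm prior}$ and $J_{\rm PA}$ (Theorem 4).
3. **A threshold without overlap.** For $3/m\le g\le1/2$, we bound the largest saving from both sides in terms of the alphabet sizes. For $g\le m^{-1/2}$, the bounds locate its threshold in $\log M$ up to a constant factor (Theorem 7 and Corollary 8).

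## 2 RELATED WORK

**Prior correction and shift mechanisms.** Posterior reweighting is exact under label shift (Saerens et al., 2002), and additive class offsets are widely used for imbalanced data (Menon et al., 2021). Factorizable joint shift relaxes the label-shift assumption (Tasche, 2026). The closest work is Anonymous (2026), which defines the residual and proves (1) as its Eqs. (12) and (17). We study the extreme values of those quantities without a shift model.

**Ranges of information measures.** Small-support extremizers are familiar for divergences between two distributions (Harremoës & Vajda, 2011), as are inequalities under bounded likelihood ratios (Sason & Verdú, 2016). Our upper bound under overlap uses the classical interpolation method for moment problems (Karlin & Studden, 1966). Here three divergences are linked by a correction, and the extremizer must also arise from one joint law. Our finite-alphabet bound uses conditionally independent copies, a device associated with Zhang & Yeung (1998).

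**Induced matchings.** Our examples without overlap use graphs covered by induced matchings (Ruzsa & Szemerédi, 1978), which also underlie coded caching (Shanmugam et al., 2017). The subset graph below is that of Maddah-Ali & Niesen (2014), and using it on a smaller ground set corresponds to the user grouping of Shanmugam et al. (2016). Our second graph adapts the nearly orthogonal shifts of Fischer et al. (2002) and Goel et al. (2012).

Alon et al. (2012) construct $N$-vertex graphs with induced matchings of size $N^{1-\epsilon}$ that miss a fraction $N^{-\delta}$ of the edges, where $\delta=e^{-O(1/\epsilon)}$. They also show, by an entropy argument, that an $m\times M$ graph partitioned into induced matchings of size $r\ge3$ misses $\Omega((rmM)^{2/3})$ edges. For a missing fraction $g$, this gives nothing beyond $r=O(mg)$ once $M\ge m/g$. Our upper bound improves on that order up to $\log M\asymp\log^2(1/g)$, and it applies to arbitrary distributions.

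## 3 PRIOR-CORRECTION FRAMEWORK

### 3.1 Problem Setting

The label $Y$ takes at most $C$ values, the domain $D$ takes at most $K$ values, and $Z$ lies in a Euclidean space. We discard classes and domains of probability zero. Logarithms are natural. Write

$$L(y,d)=\frac{p(y\mid d)}{p(y)},\qquad r(z,d)=\sum_y p(y\mid z)L(y,d).$$

The canonical prior-aware predictor and its residual are

$$q^\dagger(y\mid z,d)=\frac{p(y\mid z)L(y,d)}{r(z,d)},\qquad J_{\rm PA}=\mathbb E\log\frac{p(Y\mid Z,D)}{q^\dagger(Y\mid Z,D)}.$$

**Definition 1** (Correction gain). The gain $\Gamma$ is the log-loss of $p(y\mid z)$ minus that of $q^\dagger$. Substitution gives

$$\Gamma=I(Y;D\mid Z)-J_{\rm PA}=G_{\rm prior}-\mathbb E\log r(Z,D).\tag{2}$$

### 3.2 Joint Range of the Population Quantities

**Proposition 2** (Completeness). *Over all finitely supported laws, the closure of the set of vectors $(G_{\rm prior},G_{\rm cond},I(Y;D\mid Z),J_{\rm PA})$ is*

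$$\{x\in[0,\infty)^4:\ x_3\le x_1+x_2,\ x_4\le x_2\}.$$

In particular, $G_{\rm prior}$ and $J_{\rm PA}$ can both be arbitrarily small while the shared gap is arbitrarily large. To improve (1), we need more information about the law.

### 3.3 Exact Envelope Under Overlap

Let ${\rm kl}(a,b)$ be the KL divergence between Bernoulli laws with means $a$ and $b$, and let ${\rm logit}\,a=\log\frac a{1-a}$.

**Definition 3** (Overlap and envelope). A law has *overlap* $\rho\in(0,1)$ if $L(y,d)\ge\rho$ for all $y,d$. For $g>0$ and $j\ge0$, define $a\in(0,\rho)$, $b\in[a,1)$ and $c\in(0,1)$ by

$${\rm kl}(a,a/\rho)=g,\qquad {\rm kl}(a,b)=j,\qquad {\rm logit}\,c={\rm logit}\,b+{\rm logit}(a/\rho)-{\rm logit}\,a.$$

Set $\Phi_\rho(g,j)={\rm kl}(a,c)$.

The solutions exist and are unique. Indeed, $a\mapsto{\rm kl}(a,a/\rho)$ and $b\mapsto{\rm kl}(a,b)$ increase continuously from $0$ to $\infty$ on the stated intervals.

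**Theorem 4** (Exact envelope). *Among laws with overlap $\rho$, $G_{\rm prior}\le g$ and $J_{\rm PA}\le j$, with any finite numbers of classes and domains,*

$$\sup I(Y;D\mid Z)=\Phi_\rho(g,j).$$

**Corollary 5** (Sharp triangle inequality). *Every law with overlap $\rho\in(0,1)$ satisfies*

$$\sqrt{I(Y;D\mid Z)}\le\sqrt{G_{\rm prior}}+\sqrt{J_{\rm PA}/\rho}.\tag{3}$$

*Neither coefficient can be decreased, even if the other is increased. Moreover,*

$$\Phi_\rho(g,0)=g,\qquad \lim_{g\downarrow0}\Phi_\rho(g,j)=\log\Big(1+\frac{e^j-1}{\rho}\Big).$$

Thus an exact correction gains at most $G_{\rm prior}$ whenever every class occurs in every domain. An inexact correction can have its residual amplified by $1/\rho$.

Both $\rho$ and $G_{\rm prior}$ depend only on the class–domain table. This gives a way to rule out the second stage of the sequential rule of Anonymous (2026). If $\sqrt{I(Y;D\mid Z)}>\sqrt{G_{\rm prior}}+\sqrt{\varepsilon/\rho}$, then $J_{\rm PA}>\varepsilon$. The prior-aware certificate then fails at tolerance $\varepsilon$ under every training protocol.

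## 4 FINITE NUMBERS OF CLASSES AND DOMAINS

We now drop overlap. A first bound has explicit constants.

**Proposition 6** (Histogram bound). *Every law satisfies $\Gamma\le G_{\rm prior}+2\log\big(1+\sqrt{KG_{\rm prior}}\big)$.*

The finer answer depends on both alphabets. Let $V(C,K,g)$ be the supremum of $\Gamma$ subject to $G_{\rm prior}\le g$. Let $V_0\le V$ be the same supremum with the additional constraint $J_{\rm PA}=0$. Put

$$m=\min(C,K),\qquad M=\max(C,K),\qquad t=mg,\qquad n=\log(1/g).$$

**Theorem 7** (Largest correction gain). *There are absolute constants $c_0,c_1$ such that the following hold whenever $3/m\le g\le1/2$.*

*(i)* $\displaystyle V\le\max\Big\{\log t-\frac{n^2}{64\log M},\ \log\min\Big(t,\frac{\log M}{n}\Big)\Big\}+c_0.$

*(ii)* $\displaystyle V_0\ge\log\min\Big(t,\frac{\log M}{n}\Big)-\log5.$

*(iii) If $0<\epsilon\le1$ and $\displaystyle\log M\ge c_1\frac{\log(2/\epsilon)}{\epsilon^2}\,\frac{\log^2m}{\log t}$, then $V_0\ge(1-\epsilon)\log t-\log48$.*

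**Corollary 8** (Threshold). *Assume $3/m\le g\le 1/2$.*

*(a) If $g\le m^{-1/2}$ and $\log M\le\log^2m/(256\log t)$, then both $V$ and $V_0$ equal $\log\min(t,(\log M)/n)+O(1)$. This is at most $\log\log m+O(1)$.*

*(b) Fix $\delta\in(0,1)$ and let $g=m^{-\delta}$. As $m\to\infty$, a gain of $\log t-O(1)$ requires $\log M=\Omega(\log^2m)$. It is attained, with $J_{\rm PA}=0$, for some $\log M=O(\log^3m\,\log\log m)$.*

For example, take $t=e^{\sqrt{\log m}}$. As $\log M$ passes from a small to a large multiple of $(\log m)^{3/2}$, the largest gain rises from $\frac12\log\log m+O(1)$ to nearly $\sqrt{\log m}$. Requiring the correction to be exact does not change this transition.

The upper bound rests on the following inequality.

**Lemma 9** (Two-copy inequality). *Let $A,B$ be finite random variables, and let $(A',B')$ be a conditionally independent copy of $(A,B)$ given $Z$. Put*

$$\alpha=I(A';B)-I(A;B),\qquad \beta=I(A';Z\mid B).$$

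*If $\alpha\ge0$, then $\alpha^2\le2\beta H(B)$.*

A large gain means that a fresh label drawn from $p(\cdot\mid Z)$ is usually very rare in the observed domain. This makes $\alpha$ of order $n$. A gain near $\log t$ also makes $\beta$ small. The lemma then forces a large alphabet.

## 5 EXTREMAL CONSTRUCTIONS

All constructions have finite support. Encoding $Z$ by distinct vectors and assigning one client to each domain places them in the setting of Anonymous (2026).

**Subset model.** Let $0<a<\mu\le c<1$ with $\mu,c$ rational. Choose $s$ with $cs$ integral, and then $C$ with $\mu C$ integral and $\mu C\ge cs$. Draw:

- $Z$ uniformly among the $s$-subsets of $[C]$;
- $D$ uniformly among the $\mu C$-subsets with $|D\cap Z|=cs$;
- $Y$ uniformly from $Z\cap D$ with probability $a$, and otherwise uniformly from $Z\setminus D$.

**Proposition 10** (Subset model). *This law has overlap $a/\mu$. With ${\rm logit}\,b={\rm logit}\,c+{\rm logit}\,a-{\rm logit}\,\mu$,*

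$$G_{\rm prior}={\rm kl}(a,\mu),\qquad J_{\rm PA}={\rm kl}(a,b),\qquad I(Y;D\mid Z)={\rm kl}(a,c).$$

**Graph models.** A matching in a bipartite graph is *induced* if no other edge joins two of its vertices. A *fractional decomposition* gives nonnegative weights to nonempty induced matchings so that every edge receives total weight one. Its *average size* is the number of edges divided by the sum of the weights. Two vertices are *twins* if they have the same neighbors.

**Lemma 11** (From graphs to exact corrections). *Suppose a bipartite graph misses at most a fraction $\eta<1$ of its possible edges and has a fractional decomposition of average size $\bar r$. Designate either side as classes and the other as domains, and optionally merge twins on one side. There is a law on the resulting alphabets with*

$$G_{\rm prior}\le-\log(1-\eta),\qquad J_{\rm PA}=0,\qquad \Gamma\ge\log\bar r.$$

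**Proposition 12** (Threshold graph). *Let $3/m\le g\le1/2$, $t=mg$ and $0<\epsilon\le1$. There is a bipartite graph with $m$ left vertices that misses at most a fraction $g/2$ of its possible edges and has a fractional decomposition of average size at least $t^{1-\epsilon}/48$. Its right side has at most*

$$\exp\big(c_1\epsilon^{-2}\log(2/\epsilon)\log^2m/\log t\big)$$

*twin classes, where $c_1$ is an absolute constant.*

## 6 CONCLUSION

Small variation among class priors does not by itself make prior correction unimportant. Under overlap, Theorem 4 gives the exact limit on the shared gap. Without overlap, the limit on the gain depends on the alphabet sizes and has a threshold. The gap between $\log^2m$ and $\log^3m\log\log m$ in Corollary 8(b) remains open. These are worst-case population results for the canonical correction, and they do not say how often such gains occur on real features.

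## AI USE STATEMENT

A language model developed the results and wrote this paper. The proofs have not been machine-checked.

## A PROOFS FOR THE POPULATION FRAMEWORK

Throughout the appendices, $\psi(x)=x-1-\log x\ge0$.

### A.1 Proof of Proposition 2

One inclusion is (1). For the other, we first show that the closure is a convex cone.

All four quantities add under independent products, because $q^\dagger$ factorizes. To scale a vector by $\lambda>0$, draw from the $N$-fold product law with probability $\lambda/N$. Otherwise set each of $Z,Y,D$ to a new symbol. The last three coordinates are multiplied by $\lambda$. The first becomes $\lambda G_{\rm prior}$ plus the binary entropy of $\lambda/N$, and this extra term vanishes as $N\to\infty$.

The claimed cone is generated by

$$(1,0,0,0),\ (1,0,1,0),\ (0,1,0,0),\ (0,1,1,1),\ (0,1,1,0),\ (0,1,0,1).$$

To see this, split $x_3$ into a part at most $x_1$ and a part at most $x_2$. Up to scale, the first four vectors are realized with fair bits as follows:

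- $Z=Y=D$;
- $Y=D$ with $Z$ constant;
- $Z=D$ with $Y$ constant;
- $Z=Y\oplus D$ with $Y,D$ independent.

For the fifth, let $Z$ be a uniform $(s+1)$-subset of $[2s]$, let $D$ be a uniform element of $Z$, and put $Y=Z\setminus\{D\}$. Among the labels compatible with $Z$, only the true label omits $D$. Hence $q^\dagger$ is exact, and the vector is $(\log2,\log s,\log(s+1),0)$. Divide by $\log s$ and let $s\to\infty$.

For the sixth, let $Z=D$ be uniform on $[K]$. Let $Y=D$ with probability $\delta\in(0,1)$, and otherwise let $Y$ be uniform on the remaining values. Then $I(Y;D\mid Z)=0$, $G_{\rm prior}=\delta\log K+O(1)$, and

$$G_{\rm cond}=H(D\mid Y)=H(Y\mid D)=(1-\delta)\log K+O(1).$$

Here $q^\dagger(y\mid d,d)\propto p(y\mid d)^2$, so $q^\dagger(y\mid d,d)\le\delta^{-2}(K-1)^{-2}$ for $y\ne d$. Therefore

$$(1-\delta)\log K-O_\delta(1)\le J_{\rm PA}\le G_{\rm cond}.$$

Divide by $\log K$, let $K\to\infty$, and then let $\delta\to0$. ∎

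### A.2 Proof of Theorem 4

**Reduction to one expectation.** Put $f=1/L(Y,D)$ and $f_1=1/\rho$. Overlap gives

$$0<f\le f_1,\qquad \mathbb Ef=1,\qquad \mathbb E\log f=-G_{\rm prior}\ge-g.$$

Let $Q$ be the law that draws $(Z,D)$ from $p$ and then $Y$ from $q^\dagger$. Then ${\rm KL}(p\|Q)=J_{\rm PA}$ and $\mathbb E_Q[f\mid Z,D]=1/r(Z,D)$. By (2) and Jensen's inequality,

$$I(Y;D\mid Z)\le g+j+\log\mathbb E_Qf.\tag{4}$$

Set $f_0=(1-a/\rho)/(1-a)<1$ and $N=bf_1+(1-b)f_0$. Definition 3 gives

$$af_1+(1-a)f_0=1,\qquad a\log f_1+(1-a)\log f_0=-g,\qquad c=bf_1/N.\tag{5}$$

Consequently,

$$\Phi_\rho(g,j)=g+j+\log N.\tag{6}$$

It suffices to prove $\mathbb E_Qf\le N$. If $j=0$, then $Q=p$ and both sides equal one. Assume $j>0$, so that $b>a$.

**A moment inequality.** Fix $\kappa>f_1$. Choose $\sigma,\nu,\zeta$ so that

$$\varphi(x)=\log(\kappa-x)-\sigma\log x+\nu x-\zeta$$

satisfies $\varphi(f_0)=\varphi'(f_0)=\varphi(f_1)=0$. Explicitly, both $\log(\kappa-x)$ and $\log x$ lie strictly below their tangents at $f_0$, and $\sigma>0$ is the ratio of the two deficits at $f_1$.

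The polynomial $x(\kappa-x)\varphi'(x)$ has degree at most two and is negative at $0$. It vanishes at $f_0$ and, by Rolle's theorem, at a point of $(f_0,f_1)$. Its successive signs on $(0,f_1)$ are therefore $-,+,-$. Hence $\varphi\ge0$ on $(0,f_1]$. Taking expectations and using (5) and $\sigma>0$ gives

$$\mathbb E\log(\kappa-f)\ge a\log(\kappa-f_1)+(1-a)\log(\kappa-f_0).\tag{7}$$

**Choice of $\kappa$.** Since $b>a$, we can choose $\kappa>f_1$ with

$$\frac{b(\kappa-f_1)}a=\frac{(1-b)(\kappa-f_0)}{1-a}.$$

Averaging the two sides with weights $a$ and $1-a$ shows that their common value is $\kappa-N$. The right side of (7) is thus $j+\log(\kappa-N)$. The variational inequality for KL divergence bounds its left side by $j+\log(\kappa-\mathbb E_Qf)$. Hence $\mathbb E_Qf\le N$.

**Tightness.** If $\mu=a/\rho$ and $c$ are rational, Proposition 10 attains the bound. In general, take a rational $\mu'<\mu$, and put $a'=\rho\mu'$ and $g'={\rm kl}(a',\mu')<g$. Let $c'\ge\mu'$ be the value assigned to $(g',j)$ by Definition 3. For rational $c''\in[\mu',c']$, the subset model with parameters $(a',\mu',c'')$ has overlap $\rho$, $G_{\rm prior}=g'$ and $J_{\rm PA}\le j$. Its shared gap tends to ${\rm kl}(a,c)$ as $\mu'\to\mu$ and $c'-c''\to0$. ∎

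### A.3 Proof of Corollary 5

We claim that, for $x>0$ and $0<f\le1/\rho$,

$$\sqrt{\psi(xf)}\le\sqrt{\psi(f)}+\sqrt{\psi(x)/\rho}.\tag{8}$$

Use the identity $\psi(xf)=\psi(f)+f\psi(x)+(f-1)\log x$.

- If $(f-1)\log x\le0$, the claim is immediate.
- If $x,f>1$, then $(\log x)^2\le2\psi(x)$ and $(f-1)^2\le2f\psi(f)$. The latter is equivalent to $2\log f\le f-1/f$. The last term of the identity is therefore at most $2\sqrt{f\psi(f)\psi(x)}$.
- If $x,f<1$, note that $\psi(e^{-s})/s^2=\int_0^1(1-v)e^{-sv}\,dv$ decreases in $s>0$. Hence $s\mapsto\sqrt{\psi(e^{-s})}$ is subadditive.

Now let $(x,f)$ equal $(b/a,f_1)$ with probability $a$ and $((1-b)/(1-a),f_0)$ otherwise. Then $\mathbb E\psi(x)=j$ and $\mathbb E\psi(f)=g$. By (6), $\Phi_\rho(g,j)\le g+j+N-1=\mathbb E\psi(xf)$. Inequality (8), Minkowski's inequality and Theorem 4 give (3). When $G_{\rm prior}=0$, let $g\downarrow0$.

If $j=0$, then $N=1$ and $\Phi_\rho=g$. As $g\downarrow0$, we have $a\to0$, $f_0\to1$ and $b\to1-e^{-j}$, so (6) gives the stated limit. That limit is asymptotic to $j/\rho$ as $j\downarrow0$. By the tightness in Theorem 4, these two regimes force the two coefficients separately. ∎

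## B PROOFS OF THE FINITE-ALPHABET UPPER BOUNDS

The standard comparison of Hellinger distance with KL divergence gives

$$\sum_{y,d}p(y)p(d)\big(1-\sqrt{L(y,d)}\big)^2\le G_{\rm prior}.\tag{9}$$

### B.1 Proof of Proposition 6

Define

$$\bar p(d\mid z)=\sum_yp(y\mid z)p(d\mid y),\qquad u(z,d)=\sum_yp(y\mid z)\big(\sqrt{p(d)}-\sqrt{p(d\mid y)}\big)^2.$$

Then $r=\bar p/p(d)$. The triangle inequality in $L^2(p(\cdot\mid z))$ gives $r^{-1/2}\le1+\sqrt{u/\bar p}$. By Jensen's inequality and Cauchy–Schwarz,

$$-\mathbb E\log r\le2\log\left(1+\sqrt{\mathbb E\frac{u(Z,D)}{p(D\mid Z)}\;\mathbb E\frac{p(D\mid Z)}{\bar p(D\mid Z)}}\right).$$

The first expectation under the root is at most $G_{\rm prior}$ by (9). For the second, Cauchy–Schwarz gives

$$\frac{p(d\mid z)^2}{\bar p(d\mid z)}\le\sum_{y:\,p(d\mid y)>0}\frac{p(y\mid z)\,p(d\mid y,z)^2}{p(d\mid y)}\le\sum_{y:\,p(d\mid y)>0}\frac{p(y,d\mid z)}{p(d\mid y)}.$$

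Summing over $d$ and averaging over $Z$ gives at most $K$. Apply (2). ∎

### B.2 Proof of Lemma 9

We have $\alpha=H(A\mid B)-H(A'\mid B)$ and $\beta=H(A'\mid B)-H(A\mid Z)$. Let $(A_i,B_i)_{i\ge0}$ be conditionally independent copies given $Z$, and write $A_{<i}=(A_1,\dots,A_{i-1})$. For $i\ge1$, data processing and subadditivity give

$$I(A_i;A_{<i}\mid B_i)\le I(Z;A_{<i}\mid B_i)=H(A_{<i}\mid B_i)-(i-1)H(A\mid Z)\le(i-1)\beta.$$

Hence $H(A_i\mid A_{<i})\ge H(A_i\mid A_{<i},B_i)\ge H(A\mid B)-(i-1)\beta$. Also $H(A_i\mid A_{<i},B_0)\le H(A'\mid B)$. By the chain rule,

$$H(B)\ge\sum_{i\ge1}I(B_0;A_i\mid A_{<i})\ge\sum_{i\ge0}(\alpha-i\beta)_+\ge\int_0^\infty(\alpha-x\beta)_+\,dx.$$

If $\alpha>0$, this forces $\beta>0$, and the integral equals $\alpha^2/(2\beta)$. ∎

### B.3 Proof of Theorem 7(i)

Put $k=(\log M)/n\ge1$ and

$$W=\max\{\log t-n/(64k),\ \log\min(t,k)\}.$$

Fix $x$ such that $\theta=\mathbb P(r(Z,D)\le e^{-x})>0$, and put $\lambda=\log(e/\theta)\ge1$. We prove, with an absolute constant $c_2$, that

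$$x\le W+c_2\lambda.\tag{10}$$

This is an exponential tail bound for $-\log r$. Integrating it gives $-\mathbb E\log r\le W+2c_2$, and (2) finishes the proof. All implicit constants below are absolute.

**Step 1: conditioning.** Let $(A,B)$ be $(Y,D)$ or $(D,Y)$, ordered so that $A$ has at most $m$ values. We regard sets of class–domain cells as sets of pairs $(a,b)$. Let $\pi$ be the product of the two marginals, and put $\mathcal N=\{L\le\theta/8\}$. By (9), $\pi(\mathcal N)\le4g$.

Each of the following events has probability at most $\theta/8$, the last by Markov's inequality:

- $(A,B)\in\mathcal N$;
- $p(A)<\theta/(8m)$;
- $\sum_{a:(a,B)\in\mathcal N}p(a)>32g/\theta$.

Remove them from $\{r\le e^{-x}\}$ and call the result $\mathcal E$. Let $\mathcal F=\mathcal E\cap\{\mathbb P(\mathcal E\mid Z)\ge\theta/8\}$. Then $\mathbb P(\mathcal F)\ge\theta/2$.

From now on, probabilities and entropies refer to $\tilde p=p(\cdot\mid\mathcal F)$, while $p,L,\pi$ keep their original meanings. Primes denote a conditionally independent copy given $Z$ under $\tilde p$. Define

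$$\mathcal N_b=\{a:\ (a,b)\in\mathcal N,\ p(a)\ge\theta/(8m)\}.$$

Almost surely, $|\mathcal N_B|\le N:=256t/\theta^2$.

**Step 2: a second copy usually falls in $\mathcal N$.** If $r(z,d)\le e^{-x}$, the labels with $L(y,d)>\theta/8$ have $p(\cdot\mid z)$-mass at most $8e^{-x}/\theta$. Also $\tilde p(y\mid z)\le8p(y\mid z)/\theta$. Thus the cell $(Y',D)$ lies outside $\mathcal N$ with probability at most

$$\phi:=64e^{-x}/\theta^2.$$

By exchangeability, the same holds for $(Y,D')$. In either ordering,

$$\mathbb P(A'\notin\mathcal N_B)\le\phi,\qquad x=\log(1/\phi)+O(\lambda).$$

If $\phi>1/2$, then (10) follows because $W\ge0$. Assume $\phi\le1/2$. Since $A\notin\mathcal N_B$ almost surely, $\mathbb P(A'=A)\le\phi$. Jensen's inequality gives

$$H(A\mid Z)\ge\log(1/\phi).\tag{11}$$

Cauchy–Schwarz gives $\frac12\le\mathbb E\sum_{a\in\mathcal N_B}\tilde p(a\mid Z)\le\sqrt{N\phi}$. Therefore

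$$x\le\log t+O(\lambda).\tag{12}$$

If $n\le24\lambda$, this proves (10), since $\log t\le W+n$. Assume $n>24\lambda$. In particular, $g\le\theta$ and $4g<1$.

**Step 3: the quantities in Lemma 9.** The pairs $(A',B)$ and $(A,B)$ have the same marginals, so

$$\alpha={\rm KL}(\tilde p_{A'B}\|\pi)-{\rm KL}(\tilde p_{AB}\|\pi).$$

Data processing with the event $\mathcal N$ bounds the first term below by $\frac12\log\frac1{4g}-\log2$.

For the second term, use $\tilde p_{AB}\le2p_{AB}/\theta$ and $\log L\le1+\psi(1/L)$. Since $\mathbb E_p[1/L]\le1$, we have $\mathbb E_p\psi(1/L)\le g$. The second term is therefore at most $\log(2/\theta)+1+2g/\theta$. It follows that

$$\alpha\ge n/2-6\lambda\ge n/4.$$

Next, reveal whether $A'\in\mathcal N_B$. Since $\log m-\log N\le n$, this gives $H(A'\mid B)\le\log(2N)+\phi n$. By (11),

$$\beta\le\log t-x+\phi n+O(\lambda).$$

**Step 4: conclusion.** Lemma 9 and $H(B)\le\log M$ give $\beta\ge n/(32k)$. If $\phi\le1/(64k)$, we obtain

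$$x\le\log t-n/(64k)+O(\lambda).$$

Otherwise $x\le\log k+O(\lambda)$, which together with (12) gives $x\le\log\min(t,k)+O(\lambda)$. Both cases prove (10). ∎

## C PROOFS FOR THE CONSTRUCTIONS

### C.1 Proof of Proposition 10

The conditions $cs\le\mu C$ and $\mu\le c$ imply $(1-c)s\le(1-\mu)C$, so the required sets $D$ exist. The law is invariant under permutations of $[C]$. Hence $p(y)$ is uniform, $p(y\mid z)$ is uniform on $z$, and $p(y\mid d)$ is constant on $d$ and on its complement.

Thus $L=a/\mu$ on $d$ and $L=(1-a)/(1-\mu)>1$ elsewhere. This gives the overlap and $G_{\rm prior}$. Given $(z,d)$, the true posterior, $q^\dagger$ and $p(\cdot\mid z)$ are each uniform within $z\cap d$ and within $z\setminus d$. They give $z\cap d$ the masses $a$, $b$ and $c$, respectively. The remaining formulas follow. ∎

### C.2 Proof of Lemma 11

Let $E$ be the edge set and $\omega_z$ the weight of matching $z$. Set

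$$p(z,y,d)=\omega_z\,\mathbf 1\{(y,d)\in z\}/|E|.$$

Then $(Y,D)$ is uniform on $E$. Its mutual information is at most its divergence from the uniform product law, which is at most $-\log(1-\eta)$.

The predictor $q^\dagger(\cdot\mid z,d)$ is supported on classes covered by $z$ and adjacent to $d$. Since $z$ is induced, only the true class qualifies. Hence $q^\dagger$ has zero loss, $J_{\rm PA}=0$, and

$$\Gamma=H(Y\mid Z)=\mathbb E\log|Z|\ge-\log\mathbb E\frac1{|Z|}=\log\bar r.$$

An induced matching cannot cover two twins, and it stays induced when twins are merged. Merging therefore preserves the zero loss and $H(Y\mid Z)$. By data processing, it does not increase $G_{\rm prior}$. ∎

### C.3 Proof of Proposition 12

**The graph.** Put $u=\lceil\log t\rceil\le2\log t$ and $\ell=\lceil60000/\epsilon\rceil$. Let $\Lambda$ be the least multiple of $2u$ that is at least $\log m$, so $\Lambda\le5\log m$. Set

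$$h=\ell\Lambda,\qquad w=\ell h,\qquad s=256u\le h.$$

Take a ground set made of $h$ groups. Each group has $h/u$ blocks, and each block has $\ell$ elements. Each left vertex $y\in[m]$ independently chooses one uniform block from every group. Let $T_y$ be the union of its blocks, so $|T_y|=w$.

The right vertices are all subsets $d$ of the ground set. Let $F$ be their number, and put $f_y(d)=|d\cap T_y|$. Write $P(i)=\mathbb P({\rm Bin}(w,\frac12)\ge i)$, and let $\tau_0$ be the least integer with $P(\tau_0)\le g/2$. Join $y$ to $d$ when $f_y(d)<\tau_0$.

The missing fraction is at most $g/2$. The neighbors of $d$ depend only on its count in each block. There are therefore at most $(\ell+1)^{h^2/u}$ twin classes, which is within the stated bound.

**Binomial tails.** Hoeffding's inequality gives $P(w/2+h)\le e^{-2\Lambda}\le m^{-2}$. Hence $\tau_0\le w/2+h$, and $\tau:=\tau_0+s\le w/2+2h$.

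Let $b_i$ be the binomial point probabilities. For $0\le i\le w/2+3h$,

$$\frac{b_{i+1}}{b_i}=\frac{w-i}{i+1}\ge\frac{1-6/\ell}{1+8/\ell}\ge1-\frac{14}\ell.$$

For $1\le i\le\tau$, each of the $\lfloor\ell/28\rfloor\ge\ell/56$ terms following $b_{i-1}$ is thus at least $b_{i-1}/2$. With $\gamma=112/\ell$, we get

$$P(i-1)\le e^\gamma P(i)\qquad\text{for all integers } i\le\tau.\tag{13}$$

Our parameters give $\gamma\le1/64$ and $\gamma(s+1)\le\epsilon\log t$. By the minimality of $\tau_0$, the number $\eta_0=P(\tau)$ satisfies

$$gt^{-\epsilon}/2\le\eta_0\le g/2.\tag{14}$$

**The decomposition.** For each $y$, define a law $\nu_y$ on pairs of subsets $(d,z)$. Draw $d$ uniformly. Independently draw $v$ from ${\rm Bin}(w,\frac12)$ conditioned on $v\ge\tau$. Obtain $z$ from $d$ by adding or removing $|v-f_y(d)|$ uniformly chosen elements of $T_y$, so that $f_y(z)=v$. By symmetry, $z$ is uniform among the $\eta_0F$ subsets with $f_y(z)\ge\tau$.

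Let $S_z=\{y:f_y(z)\ge\tau\}$. Call $(y,d,z)$ *good* if $y$ is the unique neighbor of $d$ in $S_z$.

For each subset $z$, draw $d_y\sim\nu_y(\cdot\mid z)$ independently for $y\in S_z$. The pairs $(y,d_y)$ with good triples form an induced matching. Give each nonempty outcome a weight equal to its probability divided by $\eta_0$. Summed over $z$, these weights total at most $F/\eta_0$. An edge $(y,d)$ receives weight

$$\frac1{\eta_0}\sum_{z:\,(y,d,z)\text{ good}}\nu_y(d\mid z)=\nu_y(\text{good}\mid d)\le1.$$

Fill each deficit with the one-edge matching. This adds total weight $\xi mF$, where $\xi$ is the probability that $(y,d)$ is an edge and $(y,d,z)$ is not good, for uniform $y$ and $(d,z)\sim\nu_y$.

**Few triples fail.** We bound $\xi$ on average over the sets $T_y$. The event $f_y(d)<w/2-h$ has probability at most $m^{-2}$. By (14), $1/\eta_0\le2m$, so the event $v>w/2+3h$ has probability at most $e^{-18\Lambda}/\eta_0\le m^{-2}$.

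Suppose neither event occurs and $(y,d)$ is an edge. Then $z$ is formed by adding at most $4h$ elements out of at least $w/4$ available ones. Each is added with probability at most $16/\ell$.

Fix $y'\ne y$. Let $N$ be the number of blocks shared by $T_y$ and $T_{y'}$, and let $X=|(z\setminus d)\cap T_{y'}|$. The variable $N$ is binomial with mean $u$, so $\mathbb Ee^N\le e^{2u}$. Given the sets, $d$ and $v$, the variable $X$ is hypergeometric with mean at most $16N$.

The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Under the same conditioning, this gives

$$\mathbb E e^{X/32}\le\exp\big(16N(e^{1/32}-1)\big)\le e^N.$$

If $y'\in S_z$ is adjacent to $d$, then $X>s$ and $f_{y'}(d)\ge\tau-X$. Given the sets alone, $f_{y'}(d)$ is ${\rm Bin}(w,\frac12)$. By (13), the probability that the supposition above holds and $y'$ causes a failure is at most

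$$e^{2u}\sum_{x>s}e^{-x/32}P(\tau-x)\le e^{2u}\eta_0\sum_{x>s}e^{-x/64}\le64\eta_0e^{-2u}\le\frac{32g}{t^2}.$$

A union bound over $y'$ gives $\mathbb E\xi\le2/m^2+32/t\le34/t$. Fix sets for which $\xi\le34/t$. The graph has at least $\frac34mF$ edges, so the average size is at least

$$\frac{\frac34m}{2t^\epsilon/g+34/g}\ge\frac{t^{1-\epsilon}}{48}.\qquad∎$$

### C.4 Proofs of Theorem 7(ii)–(iii) and Corollary 8

Since $-\log(1-g/2)\le g$, part (iii) follows from Proposition 12 and Lemma 11 after merging right twins.

For (ii), put $s=\lfloor\frac15\min(t,(\log M)/n)\rfloor$. If $s=0$, the claim follows from $V_0\ge0$. Otherwise let $m'=s\lceil2/g\rceil\le3s/g\le m$. Join each element of $[m']$ to the $s$-subsets that omit it. The number of these subsets is at most $(3e/g)^s\le e^{5sn}\le M$, and the missing fraction is $s/m'\le g/2$.

For each $(s+1)$-subset $z$, the edges $(y,z\setminus\{y\})$ with $y\in z$ form an induced matching. These matchings partition the edges. Lemma 11 gives $V_0\ge\log(s+1)$, which proves (ii).

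In Corollary 8(a), $n\ge\frac12\log m$, so the first entry of the maximum in (i) is nonpositive. Parts (i) and (ii) then agree up to a constant. The hypotheses also give $(\log M)/n\le\log m$.

In Corollary 8(b), suppose the gain is $\log t-O(1)$. Part (i) forces either $n^2/\log M=O(1)$ or $(\log M)/n=\Omega(t)$. Since $n=\delta\log m$ and $t=m^{1-\delta}$, each case gives $\log M=\Omega(\log^2m)$. For attainment, apply (iii) with $\epsilon=1/\log t$. ∎
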